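\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Sc}[1]{\mathsf{S}\big[#1\big]}
\newcommand{\supp}{\mathrm{supp}}

\title{Routing, Table Lookup, and Fast Spectral Hypergraph\\ Sparsification Below $n\log n$ at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\eps\ge(\log n)^{-1/2}$, we show how to compute, with high probability and in nearly-linear time, a spectral $\eps$-sparsifier with $O(n\eps^{-8/3}(\log n)^{2/3}(\log\log n)^{20})$ hyperedges for any weighted hypergraph on $n$ vertices. When the rank $r$ and $1/\eps$ are both $(\log n)^{o(1)}$, the size drops to $n(\log n)^{o(1)}$. Jambulapati, Liu and Sidford \cite{JLS23} obtained $O(n\eps^{-2}\log n\log r)$ hyperedges in nearly-linear time, and Liu and Zhang \cite{LZ26} removed the factor $\log r$. For fixed $\eps$, our bounds are smaller than both by a power of $\log n$. We obtain no improvement for $\eps\le(\log n)^{-1/2}$.
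\end{abstract}

\section{Introduction}

A \emph{sparsifier} of a weighted sum is a reweighting of a few of its terms that is close to the whole sum on every input. For the Laplacian quadratic form of an $n$-vertex graph, $O(n\eps^{-2})$ terms suffice \cite{BSS14}, and for fixed $\eps$ they can be found in nearly-linear time \cite{LS17,JRT24}.

Soma and Yoshida \cite{SY19} posed the corresponding problem for hypergraphs. Let $\G=(V,E,w)$ have $n$ vertices, none of them isolated, and positive weights. Its \emph{rank} is $r=\max_e|e|\ge2$, its input size is $p=\sum_e|e|$, and its \emph{energy} is
\[
f_\G(x)=\sum_{e\in E}w_eN_e(x)^2,\qquad\text{where } N_e(x)=\max_{u,v\in e}|x_u-x_v|.
\]
For $\eps\in(0,1)$, a \emph{spectral $\eps$-sparsifier} is a reweighted subhypergraph whose energy lies between $(1-\eps)f_\G(x)$ and $(1+\eps)f_\G(x)$ for all $x\in\R^V$.

The main theorem of \cite{JLS23} produces one with $O(n\eps^{-2}\log n\log r)$ hyperedges in time $\Ot(p)$. Lee \cite{Lee23} proved the same size bound independently. Liu and Zhang \cite{LZ26} then showed that sampling by the scores of \cite{JLS23} needs only $O(n\eps^{-2}\log n)$ hyperedges. Independent sampling cannot avoid the factor $\log n$, even for graphs. We go below it and keep the running time nearly linear.

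\begin{theorem}[Arbitrary rank]\label{thm:general}
Let $(\log n)^{-1/2}\le\eps<1$. A randomized algorithm running in time $\Ot(p)$ computes, with high probability, a spectral $\eps$-sparsifier of any weighted hypergraph with
\[
O\big(n\,\eps^{-8/3}(\log n)^{2/3}(\log\log n)^{20}\big)\text{ hyperedges.}
\]
\end{theorem}

\begin{theorem}[Small rank]\label{thm:small}
Let $t\ge2$ be an integer with $(r\eps^{-1}\log\log n)^{25t^2}\le\log n$. A randomized algorithm running in time $\Ot(p)$ computes, with high probability, a spectral $\eps$-sparsifier of any weighted hypergraph of rank $r$ with
\[
O\big(n\,r^3\eps^{-2}(\log n)^{1/t}(\log\log n)^{21}\big)\text{ hyperedges.}
\]
The hidden constants do not depend on $t$. In particular, the size is $n(\log n)^{o(1)}$ if $r/\eps=(\log n)^{o(1)}$, and it is $n\exp(O(\sqrt{\log\log n\cdot\log\log\log n}))$ for fixed $r$ and $\eps$.
\end{theorem}

The bound of Theorem~\ref{thm:general} is $o(n\eps^{-2}\log n)$ whenever $\eps\ge(\log n)^{-1/2+c}$ for a constant $c>0$. Both results are asymptotic, and the powers of $\log n$ in the running time are large.

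The proof has two parts. The first writes each potential as a part with a very short description plus one correction per vertex, where the corrections have small $\ell_2$ norm. This confines the failures of random sampling to small connected sets. The second rules out these failures using tests on pieces of the input that take $o(\log n)$ bits to write down. Only $n^{o(1)}$ different tests exist, so we can afford to solve each by exhaustive search.

\paragraph{Paper Organization.} The rest of this section gives notation, an overview and related work. Section~\ref{sec:weights} reduces to one weight class. Section~\ref{sec:centers} constructs the centers from which the corrections are measured. Section~\ref{sec:signs} describes how we choose the hyperedges to delete, and Section~\ref{sec:size} bounds the error and proves both theorems.

\subsection{General Notation}

Logarithms are natural, and $\Ot(\cdot)$ hides factors polylogarithmic in $p$. Arithmetic on weights has unit cost. ``With high probability'' means with probability $1-n^{-C}$ for any prescribed constant $C$, on which other constants may depend. We write $\|x\|_L^2=x^\top Lx$, and $\mathbf 1_u$ is the indicator vector of $u$. We use three known results.

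\begin{itemize}
\item \emph{Initial sparsifier} \cite[Theorem 1]{JLS23}. A spectral $\eps$-sparsifier with $O(n\eps^{-2}\log n\log r)$ hyperedges can be computed in time $\Ot(p)$ with high probability.
\item \emph{Resistance estimates} \cite[Theorem 2.3]{DKPRS17}. In a weighted graph with $n'$ vertices and $m'$ edges, the effective resistances of $q$ given pairs can be estimated within a factor $e^{\pm\xi}$ in time $\Ot(m'+(n'+q)\xi^{-2})$ with high probability. On small graphs we take medians of $O(\log n)$ runs.
\item \emph{Algorithmic local lemma} \cite{MT10,HSS11}. Let $\mathcal A$ be a finite family of events determined by independent variables. For an event $B$, let $\Gamma(B)$ be the other events of $\mathcal A$ that share a variable with $B$. Suppose $\zeta\in(0,1)$ and $\Pr[A]\le\zeta(1-\zeta)^{|\Gamma(A)|}$ for all $A\in\mathcal A$. The algorithm that resamples the variables of an occurring event until none occurs makes at most $|\mathcal A|\zeta/(1-\zeta)$ resamplings in expectation. Its output satisfies any event $B$ with probability at most $\Pr[B](1-\zeta)^{-|\Gamma(B)|}$.
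\end{itemize}

By the first result we may assume that $n$ exceeds any given constant. Put
\[
\Lambda=\lceil\log n\rceil,\qquad\lambda=\lceil\log\Lambda\rceil,\qquad\eta=\eps/\lambda^2 .
\]
We treat the two theorems together, with the following parameters.
\begin{align*}
\text{Setting A (Theorem~\ref{thm:general}):}\quad&k=\max\{1,\lfloor(\eta^2\Lambda/\lambda^{11})^{1/3}\rfloor\},\quad K=\lceil\lambda^9\Lambda/(\eta^2k)\rceil,\quad D=Kk.\\
\text{Setting B (Theorem~\ref{thm:small}):}\quad&g=\Lambda^{1/t},\quad k=g^{t-1},\quad K=\lceil r^3\lambda^{15}g/\eta^2\rceil .
\end{align*}
In both settings $\eps\ge\Lambda^{-1/2}$. In Setting A we have $\Lambda\le D\le\Lambda^3$. In Setting B we have $(r\lambda/\eps)^{22t}\le g$ and $Kr\le(r\lambda/\eps)^{19}g$, and therefore
\begin{equation}\label{eq:ballsize}
2(Kr)^{t-1}\le\Lambda/\lambda^2 .
\end{equation}

\subsection{Overview of the Method}

We repeatedly give signs $s_e=\pm1$ to most hyperedges and replace $w_e$ by $(1+s_e)w_e$. For this to work, $\sum_es_ew_eN_e(x)^2$ must be small compared with $f_\G(x)$ for every $x$.

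As a model, take a regular expander with $Kn$ hyperedges and random signs. A connected set of $k$ vertices has a large error with probability about $\exp(-\eps^2Kk)$. A union bound handles $k\ge\log n/(\eps^2K)$. Smaller sets have to be checked, and bad signs resampled. Enumerating these sets takes time exponential in $k$ for each vertex, which is too slow once $K$ is well below $\log n/\log\log n$.

We instead split the error on a small set into sums over \emph{windows}, which are fixed sets of nearby hyperedges. For each window we demand a small error for \emph{every} assignment of values to its vertices. This requirement is still expensive to check. However, its answer depends only on the shape of the window and its signs, and there are few possibilities for these.

To reach this model from an arbitrary hypergraph, we give each hyperedge a \emph{center}, an average of $x$ over the endpoints of short paths of low congestion. Values of $x$ are close to the centers of their hyperedges in the mean square. Centers of adjacent hyperedges differ by linear functionals of very small norm, so all these differences can be described in very few bits.

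\subsection{Related Work}

\paragraph{Hypergraph sparsification.} The spectral bounds cited above follow the work of \cite{SY19,BST19,KKTY21a,KKTY21b}. For cuts, Chen, Khanna and Nagda \cite{CKN20} obtained $O(n\eps^{-2}\log n)$ hyperedges. A spectral sparsifier preserves cuts, so our bounds hold for cuts as well. Reis and Rothvoss \cite{RR26} proved that linear-size sparsifiers exist for a different objective, sums of absolute values of linear forms.

\paragraph{The local lemma.} Halving a graph with the local lemma applied to connected sets goes back to Frieze and Molloy \cite{FM99} and Bilu and Linial \cite{BL06}. Bansal, Svensson and Trevisan \cite{BST19} used it for hypergraph cut sparsifiers with additive error, and theirs is the closest precedent for our signing step. Checking only the likely bad events and bounding the others in the output distribution is the method of Haeupler, Saha and Srinivasan \cite{HSS11}.

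\paragraph{Other tools.} Tabulating small instances is the ``Four Russians'' technique \cite{ADKF70}. Our treatment of weights follows weighted spanner constructions such as \cite{MPVX15}. We also use Clarkson's doubling of weights \cite{Cla95}, ball growing \cite{Awe85,LR99}, and a greedy form of the duality between cuts and short low-congestion routings \cite{HRG22}. Our short descriptions come from the perceptron mistake bound \cite{Nov62}. They use one common dictionary of functionals, as the chaining argument of \cite{LZ26} does.

\paragraph{Future work.} We do not know whether nearly-linear time permits size $n(\log n)^{o(1)}$ for every rank, or size $O(n)$ for fixed $\eps$. Our argument does not cover the matrix hypergraphs of \cite{JLS23}.

\section{Reduction to One Weight Class}\label{sec:weights}

Until Section~\ref{sec:finish}, assume that there are at most $n\Lambda^4$ hyperedges. Assume also that each weight has the form $w_e=2^j\omega_e$, where $j\in\Z$ and $\omega_e\in[1,2)$ is a multiple of $1/\Lambda$. The \emph{class} $E_j$ consists of the hyperedges with exponent $j$. We will sign the classes separately, using heavier classes to tie vertices together.

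\begin{lemma}[Blocks]\label{lem:blocks}
In time $\Ot(p)$ we can associate two objects with each nonempty class $E_j$. The first is a weighted forest $\T_j$ on $V$ with Laplacian form $h_j(x)$, whose components we call \emph{blocks}. The second is a set $F_j$ of vertex pairs, taken from distinct hyperedges of $E_j$ that we call \emph{reserved}. They satisfy the following.
\begin{enumerate}
\item[(a)] $F_j$ is a forest on the blocks, and each unreserved $e\in E_j$ lies in one component of $\T_j\cup F_j$.
\item[(b)] If $u,v$ are in the same block, then $(x_u-x_v)^2\le\rho\,h_j(x)$ for all $x$, where $\rho=\Lambda^{-11}$.
\item[(c)] $\sum_j|F_j|\le80\lambda n$. Moreover $\sum_j2^jQ_j(x)\le2f_\G(x)$, where $Q_j(x)=h_j(x)+\sum_{e\in E_j}N_e(x)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat each residue of $j$ modulo $40\lambda$ separately, and put $W=2^{40\lambda}$. Process the classes of that residue in decreasing order, maintaining an initially empty forest $\T$. On reaching class $j$, let $\T_j$ be the current forest, where an edge that came from class $j'$ has conductance $2^{(j'-j)/2}$.

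Scan $E_j$. Whenever a hyperedge meets two components of $\T_j\cup F_j$, add to $F_j$ one of its pairs joining them, and reserve the hyperedge. This gives (a). Now root each tree of $F_j$, viewed on the blocks. The edges whose parent block has even depth form disjoint stars, and so do the other edges. Add the larger of these two sets to $\T$. Since $\T$ stays a forest, $\sum_j|F_j|\le2n$ within each residue.

Give an edge from class $j'$ length $2^{-j'/2}$. We claim that blocks have diameter at most $3W^{-1/2}2^{-j/2}$ when class $j$ is reached. Indeed, adding the stars then gives diameter at most $(9W^{-1/2}+2)2^{-j/2}\le3\cdot2^{-j/2}$, and the next class has index at most $j-40\lambda$. So resistances within a block of $\T_j$ are at most $3W^{-1/2}\le\rho$, which is (b).

An edge from class $j'$ has total coefficient $\sum_{j<j'}2^{(j+j')/2}\le2^{j'}$ in $\sum_j2^jh_j$, where the sum is over its residue. Distinct edges come from distinct hyperedges, so (c) follows.
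\end{proof}

We store the forests $\T_j$ implicitly. For resistances between the vertices of class $j$, we may delete dangling branches of $\T_j$ and replace paths by single edges. The result has $O(\sum_{e\in E_j}|e|)$ edges. It is found in nearly-linear time from lowest common ancestors and path lengths in the final forest $\T$.

From now on we fix a class and drop the index $j$. Thus $E$, $m=|E|$ and $p$ refer to the class, while $n$ keeps its meaning. Our goal is the following statement.

\begin{theorem}[Signing a class]\label{thm:class}
In either setting, we can compute with high probability a set $E^\circ\subseteq E$ with $|E\setminus E^\circ|\le m/5+O(\lambda K|F|)$, and signs $s\in\{\pm1\}^{E^\circ}$, such that
\[
\Big|\sum_{e\in E^\circ}s_e\omega_eN_e(x)^2\Big|\le\eta\,Q(x)\qquad\text{for all }x\in\R^V.
\]
The time is $\Ot(p)$, given a table that is built once in time $n^{o(1)}$ and serves all classes.
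\end{theorem}

To \emph{set aside} a hyperedge means to exclude it from $E^\circ$. It keeps its weight and still counts in $Q$. The reserved hyperedges are set aside.

\section{Hyperedge Centers}\label{sec:centers}

Call an unreserved hyperedge \emph{internal} if it lies in one block. Let $E_0$ be the set of the other unreserved hyperedges. Every block that they meet is incident to $F$, and there are at most $2|F|$ such blocks. This section proves the following.

\begin{theorem}[Centers]\label{thm:centers}
In time $\Ot(p)$, with high probability, we can set aside at most $m/5$ hyperedges of $E_0$ and partition the remaining set $E_2$ into \emph{groups}, with each block meeting $O(\lambda)$ groups, so that the following holds. There are a Laplacian $L$ with $h(x)\le\|x\|_L^2\le Q(x)$ and linear functionals $c_e$, for $e\in E_2$, such that for all $x$:
\begin{enumerate}
\item[(a)] The numbers $A_e(x)=\max_{u\in e}|x_u-c_e(x)|$ satisfy $\sum_{e\in E_2}A_e(x)^2=O(\lambda^6)\,Q(x)$.
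\item[(b)] If $e,e'$ are in the same group and meet a common block, then $|c_e(x)-c_{e'}(x)|=O(\lambda^2\Lambda^{-3})\|x\|_L$.
\end{enumerate}
\end{theorem}

The algorithm computes only the groups. The centers $c_e$ are used in the analysis.

\subsection{Removing Hyperedges That Cross Bottlenecks}

Fix an \emph{anchor} $a_e\in e$ for each hyperedge. The \emph{arms} of $e$ are the vectors $\mathbf 1_u-\mathbf 1_{a_e}$ for $u\in e\setminus\{a_e\}$.

\begin{lemma}\label{lem:smooth}
In time $\Ot(p)$, with high probability, we can find $E_1\subseteq E_0$ with $|E_0\setminus E_1|=O(m/\Lambda)$ and the following property. For $i=1,\dots,\Lambda^2$ there are a Laplacian $L_i$ with $h(x)\le\|x\|_{L_i}^2\le Q(x)$, and a linear map $\Pi_i$ into the vectors that are constant on blocks, such that:
\begin{enumerate}
\item[(a)] $\sum_{e\in E_1}(\Pi_ix)_{a_e}^2\le\Lambda^{22}\|x\|_{L_i}^2$ for all $x$.
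\item[(b)] For each arm $b$ of a hyperedge in $E_1$, all but at most $3\Lambda$ indices $i$ satisfy
\[
\langle b,x-\Pi_ix\rangle^2\le\Lambda^{-8}\|x\|_{L_i}^2\qquad\text{for all }x.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\Lambda^{11}$. Give each block incident to $F$ a mass equal to one plus the number of $e\in E_0$ anchored in it. The total mass is at most $2m$. Root the trees of $F$ and work upwards, removing a block whenever its remaining subtree has mass more than $M$. Let $Z$ consist of the removed blocks and the roots. At most $2m/M$ blocks of $Z$ are not roots, and each component of $F-Z$ has mass at most $M$.

Let $\W$ be the space of block-constant vectors that vanish on $Z$ and on the blocks not incident to $F$. A block in a component of $F-Z$ is joined to $Z$ by at most $M$ edges, all touching that component. Each edge touches at most one component. By Cauchy--Schwarz,
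\begin{equation}\label{eq:poincare}
\sum_{e\in E_0}y_{a_e}^2\le M^2\sum_{uv\in F}(y_u-y_v)^2\qquad\text{for }y\in\W .
\end{equation}

In round $i$, each $e\in E_0$ has a positive probability distribution $(\mu_b)$ on its arms, specified below. Define
\[
\|x\|_{L_i}^2=h(x)+B(x),\qquad B(x)=\sum_{uv\in F}(x_u-x_v)^2+\sum_b\mu_b\langle b,x\rangle^2 .
\]
This is at most $Q(x)$. Work in the Hilbert space $\R^V/\ker L_i$, into which $\W$ embeds, and let $\Pi_i$ be the orthogonal projection onto $\W$. Then \eqref{eq:poincare} gives (a).

For an arm $b$, let $R_b$ and $R_b'$ be the squared norms of the functional $\langle b,\cdot\rangle$ on the whole space and on $\W$. Both are effective resistances. The second is taken in the graph with the blocks contracted and all of $Z$ identified. The squared norm of $x\mapsto\langle b,x-\Pi_ix\rangle$ is $R_b-R_b'$. We claim that
\begin{equation}\label{eq:trace}
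\sum_b\mu_b(R_b-R_b')\le2m/M+4\rho m,\qquad\sum_b\mu_bR_b\le|F|+4\rho m .
\end{equation}
The two left sides are at most the traces of $B$ on $\W^\perp$ and on the whole space. Let $\W_1\supseteq\W$ be the subspace of all block-constant vectors. It has dimension $|F|$, and $\dim\W_1-\dim\W\le2m/M$. Since $B(x)\le\|x\|_{L_i}^2$, it suffices to show that $B$ has trace at most $4\rho m$ on $\W_1^\perp$.

Choose a representative vertex in each block, and let $o(x)$ be $x$ minus its value at the representative. If $x\perp\W_1$, then $\|x\|_{L_i}\le\|o(x)\|_{L_i}$ and $h(x)=h(o(x))$, so $B(x)\le B(o(x))$. By Lemma~\ref{lem:blocks}(b), each functional $o(x)_u-o(x)_v$ has squared norm at most $4\rho$. The coefficients in $B$ sum to at most $m$. Summing over an orthonormal basis of $\W_1^\perp$ proves \eqref{eq:trace}.

Estimating both resistances within $e^{\pm1/M}$ gives numbers $\delta_b$ with $R_b-R_b'\le\delta_b\le R_b-R_b'+5R_b/M$. By \eqref{eq:trace}, $\sum_b\mu_b\delta_b=O(m/M)$. Call $b$ \emph{rough} in this round if $\delta_b>\Lambda^{-8}$. The rough arms have total $\mu$-mass $O(m\Lambda^{-3})$.

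Within each hyperedge, we take $\mu_b$ proportional to $2^{\tau_b}$, where $\tau_b$ counts the earlier rounds in which $b$ was rough. Let $\alpha_e$ be the mass of the rough arms of $e$, summed over all rounds. Then $\sum_e\alpha_e=O(m/\Lambda)$, and we put $E_1=\{e:\alpha_e\le1\}$. A round in which the rough arms of $e$ have mass $\alpha$ multiplies $\sum_b2^{\tau_b}$ by $1+\alpha$. So at the end $2^{\tau_b}\le|e|\exp(\alpha_e)\le3n$ for each arm of $e\in E_1$. This gives (b).
\end{proof}

\subsection{Routing Along Short Paths}

Call two hyperedges of $E_1$ \emph{adjacent} if they meet a common block.

\begin{lemma}\label{lem:route}
In time $\Ot(p)$ we can set aside at most $m/10$ hyperedges of $E_1$ and partition the rest into groups, one of them called \emph{main}, with each block meeting $O(\lambda)$ groups. Moreover, each remaining hyperedge $e$ has a random walk of $O(\lambda^2)$ adjacent hyperedges of $E_1$, starting at $e$, such that:
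\begin{enumerate}
\item[(a)] Summed over all the walks, each hyperedge is visited $O(\lambda^4)$ times in expectation.
\item[(b)] For $e$ in the main group, the end of the walk is uniform on a set of $\Lambda^{30}$ hyperedges.
\item[(c)] In any other group, the ends of all the walks have the same distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=\lceil\log_{4/3}\Lambda^{30}\rceil+2$, $\beta=1/(20d)$, $\Delta=\lceil60\lambda/\beta\rceil$ and $\kappa=20d(\Delta+1)$. We describe a recursive procedure on a set $\mathcal C$ of hyperedges with a target number $J\le\Lambda^{30}$. The first call has $\mathcal C=E_1$ and $J=\Lambda^{30}$.

All loads in the call start at zero, and a hyperedge is \emph{live} while its load is below $\kappa$. Consider each $e\in\mathcal C$ in turn. If $e$ is live, run breadth-first search from $e$ to depth $\Delta$ among the live hyperedges of $\mathcal C$, stopping if $J$ hyperedges are reached. For each hyperedge reached, including $e$, add load $1/J$ along its search path. Call $e$ \emph{routed} if $J$ hyperedges were reached. The routed hyperedges form the group of this call.

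No load exceeds $\kappa+1$, and the total load is at most $(\Delta+1)|\mathcal C|$. So at most $\beta|\mathcal C|$ hyperedges cease to be live. Set aside those among them that are not routed.

Among the unrouted hyperedges that are still live, every ball of radius $\Delta$ has fewer than $J$ members. Since $(1+\beta)^\Delta\ge J$, around any one of them there is a ball of radius less than $\Delta$ whose next layer has at most $\beta$ times its size. Remove this ball as a \emph{cluster}, set aside the layer, and repeat on what remains. Different clusters meet no common block. Recurse on each cluster $\mathcal C'$ with target $\lceil3|\mathcal C'|/4\rceil$.

Cluster sizes shrink by a factor $3/4$ at each level, so there are at most $d$ levels. Each level sets aside at most $2\beta m$ hyperedges, and each block meets at most one group per level. A search adds load at least $1/J$ to every hyperedge that it reaches. Hence a hyperedge is reached at most $(\kappa+1)J$ times per level. Each time, we scan at most $J$ live hyperedges for each of its blocks. The total time is $\Ot(p)$.

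The main group is that of the first call. There, the walk from $e$ is its search path to a uniform one of its $J$ targets. In a later call $J\ge3|\mathcal C|/4$, so any two routed hyperedges share at least $2J/3$ targets. The walk from $e$ chooses a uniform $e'$ in its group and a uniform common target. It follows the search path from $e$ to that target, and then the search path of $e'$ backwards. Each search path is used at most $3/J$ times in expectation, over all walks of the group. The total number of visits to a hyperedge is thus at most $3d(\kappa+1)=O(\lambda^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centers}]
Apply Lemmas~\ref{lem:smooth} and~\ref{lem:route}, and let $L$ be the average of the $L_i$. Thus $\sum_i\|x\|_{L_i}^2=\Lambda^2\|x\|_L^2$. For a walk $e_0,\dots,e_q$ from $e=e_0$, choose vertices $v_l\in e_l$ and $u_{l+1}\in e_{l+1}$ in a common block for each $l<q$, and let $v_q=a_{e_q}$. Define
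\begin{equation}\label{eq:center}
c_e(x)=\E\Big[x_{v_q}+\sum_{l<q}(x_{v_l}-x_{u_{l+1}})\Big].
\end{equation}
For any $u_0\in e$ we have $c_e(x)-x_{u_0}=\E\sum_{l\le q}(x_{v_l}-x_{u_l})$. So $A_e\le\E\sum_lN_{e_l}$, and (a) follows from Cauchy--Schwarz and Lemma~\ref{lem:route}(a).

For (b), the sum in \eqref{eq:center} has absolute value $O(\lambda^2)\sqrt\rho\,\|x\|_L$ by Lemma~\ref{lem:blocks}(b). Outside the main group the first terms of $c_e$ and $c_{e'}$ are equal, and we are done.

In the main group, draw walks from $e$ and $e'$, and let $a,a'$ be the anchors of their ends. The vector $\mathbf 1_a-\mathbf 1_{a'}$ is a signed sum of $O(\lambda^2)$ arms and $O(\lambda^2)$ differences within blocks. By Lemma~\ref{lem:smooth}(b), some index $i\le\Lambda^2$ works for all of these arms at once. Apply the sum to $x-\Pi_ix$. As $\Pi_ix$ is constant on blocks, we get
\[
|x_a-x_{a'}|\le|(\Pi_ix)_a|+|(\Pi_ix)_{a'}|+O(\lambda^2\Lambda^{-3})\|x\|_L .
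\]
Although $i$ depends on the walks, Lemma~\ref{lem:route}(b) and Lemma~\ref{lem:smooth}(a) give
\[
\E(\Pi_ix)_a^2\le\Lambda^{-30}\sum_{i'}\sum_{e''\in E_1}(\Pi_{i'}x)_{a_{e''}}^2\le\Lambda^{-6}\|x\|_L^2 ,
\]
and likewise for $a'$. Taking expectations proves (b).
\end{proof}

\section{Choosing the Signs}\label{sec:signs}

\subsection{Nodes and Their Values}

A \emph{site} is a pair consisting of a block and a group that meets it. Its hyperedges are those of the group that meet the block. There are $n'=O(\lambda|F|)$ sites. We turn the sites into \emph{nodes}, each of which is \emph{light} or \emph{heavy} and has a set $P(\nu)$ of \emph{partners} among the hyperedges of its site.

\paragraph{Setting A.} The nodes are the sites. Scan $E_2$ twice.
\begin{enumerate}
\item In the first scan, a node is \emph{hungry} until it has received $K$ hyperedges. A hyperedge with a hungry node is given to one such node and set aside.
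\item In the second scan, a node is hungry until it has received $D$ hyperedges in that scan. A hyperedge with at most $k$ hungry nodes is given to all of them. Any other hyperedge is given to exactly $k$ hungry nodes and set aside.
\end{enumerate}
Each scan sets aside at most $Kn'$ hyperedges. Keep only the nodes that lie on a hyperedge that was not set aside. Each of them received $K$ hyperedges in the first scan. A node is heavy if it received $D$ hyperedges in the second scan, and these are then its partners. Otherwise it is light, and its partners are those from the first scan.

A light node is hungry throughout the second scan. So it lies on fewer than $D$ remaining hyperedges, and each remaining hyperedge has at most $k$ light nodes.

\paragraph{Setting B.} Split the hyperedges of each site into batches of exactly $K$, and set aside the fewer than $K$ that are left over. Each batch is a light node. It lies on the hyperedges of the batch, and these are its partners. Every hyperedge has at most $r$ nodes.

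\medskip
In both settings, let $E^\circ$ consist of the internal hyperedges and the hyperedges of $E_2$ that were not set aside. It has the size required in Theorem~\ref{thm:class}. For $e\in E^\circ\cap E_2$, each member $u\in e$ determines a node $\nu(e,u)$ on $e$, through its block. Define
\[
\sigma_\nu(x)=\frac1{|P(\nu)|}\sum_{e'\in P(\nu)}\big(x_{u(e',\nu)}-c_{e'}(x)\big),\qquad
\psi_{e,u}(x)=x_u-c_e(x)-\sigma_{\nu(e,u)}(x),
\]
where $u(e',\nu)$ is a fixed member of $e'$ in the block of $\nu$. An internal hyperedge has no nodes. For it we put $c_e(x)=x_{a_e}$, define $A_e$ as before, and put $\psi_{e,u}(x)=x_u-c_e(x)$. Theorem~\ref{thm:centers}(a) remains true with these hyperedges included.

\begin{lemma}\label{lem:decomp}
For all $x$ we have $\psi_{e,u}(x)^2\le\Lambda^{-5}\|x\|_L^2$ and $\sum_\nu\sigma_\nu(x)^2\le\Sigma\,Q(x)$. Here $\Sigma=O(\lambda^6/K)$ in Setting A, and $\Sigma=O(r\lambda^6/K)$ in Setting B. In both settings $\Sigma\le1$.
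\end{lemma}

\begin{proof}
For internal $e$, the first bound is Lemma~\ref{lem:blocks}(b). Otherwise $\psi_{e,u}$ is the average over the partners $e'$ of $(x_u-x_{u(e',\nu)})+(c_{e'}-c_e)$. Apply Lemma~\ref{lem:blocks}(b) and Theorem~\ref{thm:centers}(b).

Next, $\sigma_\nu^2\le|P(\nu)|^{-1}\sum_{e\in P(\nu)}A_e^2$. The total coefficient of $A_e^2$ over all nodes is at most $1/K+k/D=2/K$ in Setting A, and at most $r/K$ in Setting B. Now use Theorem~\ref{thm:centers}(a).
\end{proof}

\subsection{Windows and Table Lookup}

Two light nodes are \emph{neighbors} if they lie on a common hyperedge of $E^\circ$. We define \emph{windows}, which are subsets of $E^\circ$.
\begin{itemize}
\item In Setting A, split the hyperedges of $E^\circ$ on each light node into $O(Dk\lambda^2/\Lambda)$ windows, each with at most $\Lambda/(k\lambda^2)$ hyperedges.
\item In Setting B, each node $\nu$ has one window. It consists of the hyperedges of $E^\circ$ on the nodes within distance $t-2$ of $\nu$.
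\end{itemize}
Every window has at most $\Lambda/\lambda^2$ incidences between its hyperedges and light nodes, and every hyperedge is in at most $\Lambda$ windows. In Setting B, both facts follow from \eqref{eq:ballsize}.

We next define the tests. For a finite list of numbers, let $\mathrm{rg}$ be its maximum minus its minimum if this exceeds $11$, and zero otherwise. Let $\mathrm{tr}(\cdot)$ denote rounding towards zero, and put
\[
\phi(a,b)=(a^2-4b^2)\cdot\mathbf 1[b\le\Lambda^2].
\]
A \emph{labeling} $y$ assigns integers to the light nodes. Let $q_e(y)$ be $\mathrm{rg}$ of the list of labels $y_{\nu(e,u)}$, $u\in e$, where a member without a light node contributes $0$. Define
\[
\Phi_e(y)=\omega_e\,\phi\big(q_e(y),\,q_e(\mathrm{tr}(y/2))\big).
\]
Since $|q_e(y)-2q_e(\mathrm{tr}(y/2))|=O(1)$, we have
\begin{equation}\label{eq:phibound}
|\Phi_e(y)|=O\Big(\max_{\nu\text{ light on }e}\min\{|y_\nu|,\Lambda^2\}\Big).
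\end{equation}

\begin{definition}[Good signs]\label{def:good}
Let $X$ be a window. Let $y$ be a labeling supported on $j\ge1$ light nodes of $X$, with $\|y\|_\infty\le\Lambda^3$, and let $I\subseteq\supp\,y$. Write $y^{-I}$ for $y$ with the labels on $I$ set to zero. The two vectors $z\in\R^X$ given by
\[
z_e=\Phi_e(y)\cdot\mathbf 1[e\text{ has no node in }I]\qquad\text{and}\qquad z_e=\Phi_e(y)-\Phi_e(y^{-I})
\]
are \emph{tests of order $j$}. Signs $s$ are \emph{good} for $X$ if $|\langle s,z\rangle|\le\|z\|_2\sqrt{40j\lambda}$ for every $j$ and every test $z$ of order $j$.
\end{definition}

\begin{lemma}\label{lem:signs}
In time $\Ot(p)$, given a table built in time $n^{o(1)}$, we can find with high probability signs that are good for every window. Conditioned on success, for each fixed $z\in\R^{E^\circ}$ and $a>0$,
\begin{equation}\label{eq:tail}
\Pr\Big[|\langle s,z\rangle|>\|z\|_2\sqrt{2a+4\Lambda^{-9}|\supp\,z|}\Big]\le4e^{-a}.
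\end{equation}
\end{lemma}

\begin{proof}
A window has at most $2(4\Lambda^4)^j$ tests of order $j$. By Hoeffding's inequality, uniform signs violate each with probability at most $2\Lambda^{-20j}$. So they fail to be good for the window with probability at most $\Lambda^{-11}$. A window meets at most $\Lambda^2$ others, and the local lemma applies with $\zeta=\Lambda^{-10}$.

To check a window, number its light nodes from $1$. For each of its hyperedges, write down $s_e$, $\omega_e$, the numbers of its light nodes, and one bit saying whether it has a member without a light node. This string determines whether the signs are good. Its length is $O(\lambda\cdot\Lambda/\lambda^2)=o(\log n)$, so there are $n^{o(1)}$ possible strings. Each has at most $(\Lambda^{O(1)})^{\Lambda/\lambda^2}=n^{o(1)}$ tests. We compute all the answers by exhaustive search and store them in a binary trie. A check then takes $\Lambda^{O(1)}$ time.

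After a resampling, only $\Lambda^2$ windows need to be checked again. Restart if the number of resamplings exceeds the number of windows, and allow $O(\log n)$ attempts. An attempt fails with probability at most $1/2$, so conditioning on success at most doubles any probability.

The event in \eqref{eq:tail} shares a variable with at most $\Lambda|\supp\,z|$ windows. The local lemma therefore increases its probability by a factor at most $\exp(2\Lambda^{-9}|\supp\,z|)$. Hoeffding's inequality now gives \eqref{eq:tail}.
\end{proof}

\section{Size Bounds}\label{sec:size}

We show that the signs of Lemma~\ref{lem:signs} satisfy Theorem~\ref{thm:class}. By scaling, consider $x$ with $Q(x)\le1$, and suppress the argument $x$. Let $\ell$ range over the integer powers of $2$. For a quantity $a(\ell)\ge0$, write $\Sc{a}=\sum_\ell\ell^2a(\ell)$. We often use the elementary bound
\begin{equation}\label{eq:geom}
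\sum_{\ell\le\xi}\ell^2\le\sum_{\ell\le\xi}\ell^2\cdot\frac\xi\ell\le2\xi^2\qquad\text{for }\xi\ge0 .
\end{equation}

\subsection{Decomposition Across Scales}

We first approximate all the functionals $\psi=\psi_{e,u}$ together. Represent each by a vector $v_\psi$ in the inner product of $L$. By Lemma~\ref{lem:decomp}, $\|v_\psi\|_L^2\le\Lambda^{-5}$. Start with $\tilde x=0$, and go through $\ell=1,\frac12,\frac14,\dots$ in order. While some $\psi$ has $|\psi(x-\tilde x)|>\ell$, perform the \emph{update}
\[
\tilde x\leftarrow\tilde x+\mathrm{sign}(\psi(x-\tilde x))\,\Lambda^5\ell\,v_\psi .
\]
Let $\tilde x^\ell$ be the vector at the end of scale $\ell$, with $\tilde x^\ell=0$ for $\ell>1$. An update at scale $\ell$ lowers $\|x-\tilde x\|_L^2$ by at least $\Lambda^5\ell^2$. So the number $U(\ell)$ of updates at scale $\ell$ satisfies
\begin{equation}\label{eq:updates}
\Sc{U}\le\Lambda^{-5}.
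\end{equation}

Next give every node the label $y^\ell_\nu=\mathrm{tr}(\sigma_\nu/\ell)$. Note that $y^{2\ell}=\mathrm{tr}(y^\ell/2)$. By \eqref{eq:geom} and Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:labels}
\Sc{\|y^\ell\|_1}\le2\Sigma .
\end{equation}
For $e\in E^\circ$ and $u\in e$, let $\gamma^\ell_{e,u}$ be $\psi_{e,u}(\tilde x^\ell)/\ell$, plus the label of $\nu(e,u)$ if that node is heavy. Let $\beta^\ell_{e,u}$ be the label of $\nu(e,u)$ if that node is light, and zero otherwise. Then
\begin{equation}\label{eq:approx}
\big|\gamma^\ell_{e,u}+\beta^\ell_{e,u}-(x_u-c_e)/\ell\big|\le2 .
\end{equation}
Call $e$ \emph{active} at scale $\ell$ if $\max_u|\gamma^\ell_{e,u}|>3$. Define $q^\ell_e$ as $\mathrm{rg}$ of the numbers $\gamma^\ell_{e,u}+\beta^\ell_{e,u}$ if $e$ is active, and of the numbers $\beta^\ell_{e,u}$ if it is not. Each listed number is within $5$ of $(x_u-c_e)/\ell$. Hence
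\begin{equation}\label{eq:q}
|q^\ell_e-N_e/\ell|\le21,\qquad\text{and } q^\ell_e=0\text{ unless }N_e>\ell .
\end{equation}
Finally, let $z^\ell_e=\omega_e\,\phi(q^\ell_e,q^{2\ell}_e)$. If $e$ is inactive at both $\ell$ and $2\ell$, then $z^\ell_e=\Phi_e(y^\ell)$.

\begin{lemma}\label{lem:telescope}
We have $\sum_\ell\ell^2z^\ell_e=(1\pm O(\Lambda^{-2}))\,\omega_eN_e^2$ for each $e\in E^\circ$. Also $\Sc{\|z^\ell\|_2^2}=O(\lambda)$ and $\Sc{|\supp\,z^\ell|}\le2$.
\end{lemma}

\begin{proof}
Assume $N_e>0$, since otherwise every $z_e^\ell$ is zero. By \eqref{eq:q}, $|q_e^\ell-2q_e^{2\ell}|\le63$. So the scales with $q^\ell_e>\Lambda^2$ are exactly those up to some $\ell^*$. The sum telescopes to $\omega_e(\ell^*q_e^{\ell^*})^2$, and \eqref{eq:q} gives the first claim.

The entry $z^\ell_e$ vanishes unless $\ell<N_e\le O(\Lambda^2)\ell$, which holds for $O(\lambda)$ scales. At those scales $|z^\ell_e|=O(N_e/\ell)$. This proves the second claim, and \eqref{eq:geom} proves the third.
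\end{proof}

Let $S^\ell$ be the set of light nodes with nonzero label at scale $\ell$. Split it into connected components under the neighbor relation. Call a component \emph{local} if all of the following hold:
\begin{itemize}
\item it has fewer than $k$ nodes;
\item its labels have absolute value at most $\Lambda^3$;
\item no hyperedge on its nodes is active at $\ell$ or $2\ell$.
\end{itemize}
Let $z^\ell_{\rm loc}$ be the restriction of $z^\ell$ to the hyperedges on local components, and let $z^\ell_{\rm glob}=z^\ell-z^\ell_{\rm loc}$. Different components share no hyperedge, so
\begin{equation}\label{eq:local}
z^\ell_{\rm loc}=\sum_{Y\text{ local}}\Phi(y^\ell|_Y).
\end{equation}
Moreover, $z^\ell_{\rm glob}$ is what the definition of $z^\ell$ yields when the labels on local components are replaced by zero.

\subsection{The Global Part}

\begin{lemma}\label{lem:code}
There is a prefix-free binary code for vectors in $\R^{E^\circ}$, independent of $x$, $\ell$ and the signs, with the following property. Every nonzero $z^\ell_{\rm glob}$ has a codeword of some length $H(\ell)\ge\Lambda$. Putting $H(\ell)=0$ when $z^\ell_{\rm glob}=0$, we have $\Sc{H}=O(\eta^2/\lambda^2)$.
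\end{lemma}

\begin{proof}
A functional, hyperedge or node can be given a \emph{name} of $O(\Lambda)$ bits, which we pad to at least $\Lambda$ bits. The codeword consists of three lists, with a continuation bit for each entry. Labels are written with a sign and in unary. By \eqref{eq:labels}, they contribute $O(\Sigma)$ to $\Sc{H}$ in total.

\emph{Updates.} For each update made at a scale $2^b\ell$ with $b\ge0$, write the name of its functional, its sign, and $b$ in unary. This determines $\tilde x^\ell/\ell$ and $\tilde x^{2\ell}/(2\ell)$. By \eqref{eq:updates}, the contribution to $\Sc{H}$ is
\[
O\Big(\sum_{b\ge0}4^{-b}(\Lambda+b)\Lambda^{-5}\Big)=O(\Lambda^{-4}).
\]

\emph{Heavy nodes.} These occur only in Setting A. A heavy node with nonzero label has $|\sigma_\nu|\ge\ell$. Hence its partners with $A_e\ge\ell/2$ satisfy $\sum A_e\ge D\ell/2$. Select each hyperedge with $A_e\ge\ell/2$ independently, with probability $1-\exp(-2A_e\log D/(D\ell))$. The node has no selected partner with probability at most $1/D$, and in that case we add one. So there is a set $X^\ell$, containing a partner of every heavy node with nonzero label, with
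\[
|X^\ell|\le\frac{2\log D}{D}\sum_{e:\,A_e\ge\ell/2}\frac{A_e}\ell+\frac{\|y^\ell\|_1}D .
\]
By \eqref{eq:geom}, \eqref{eq:labels} and Theorem~\ref{thm:centers}(a), $\Sc{|X^\ell|}=O(\lambda^7/D)$.

Name the members of $X^\ell$. After each one, list the nodes assigned to it, with their labels. A hyperedge is a partner of at most $k$ heavy nodes, so a node takes $O(\lambda)$ bits. The contribution is $O(\lambda^7\Lambda/D+\lambda\Sigma)$.

The decoder now knows $\gamma^\ell$ and $\gamma^{2\ell}$, and thus which hyperedges are active.

\emph{Components that are not local.} A light node has $\Lambda^{O(1)}$ neighbors. Given one \emph{seed} in a component, a depth-first traversal therefore describes the component in $O(\lambda)$ bits per node, plus the labels. This contributes $O(\lambda\Sigma)$. It remains to specify the seeds.

If a component has at least $k$ nodes, or a label exceeding $\Lambda^3$ in absolute value, we name its seed. There are at most $\|y^\ell\|_1/k$ such components, because $k\le\Lambda^3$. They contribute $O(\Lambda\Sigma/k)$.

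Each remaining component has a node on a hyperedge that is active at $\ell$ or $2\ell$, and we take that node as its seed. The decoder can list all light nodes of such hyperedges. Let $\mathcal N(\ell)$ be the length of this list. By \eqref{eq:approx}, a hyperedge active at $\ell$ has $A_e>\ell$ or lies on a node of $S^\ell$. A light node lies on at most $\Lambda^3$ hyperedges of $E^\circ$, and each of these has at most $\Lambda$ light nodes. Hence $\Sc{\mathcal N}=O(\Lambda^4)$. Write each gap between consecutive seeds in the list by its quotient modulo $\Lambda^{10}$ in unary and its remainder in binary. This takes $O(\lambda)$ bits per seed, plus at most $\mathcal N(\ell)/\Lambda^{10}$ bits.

These data determine $z^\ell_{\rm glob}$. If no name is written, then there are no updates, no heavy labels, no active hyperedges and no seeds, so $z^\ell_{\rm glob}=0$. Otherwise $H(\ell)\ge\Lambda$, which also absorbs the constant number of bits that end the lists. Altogether,
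\[
\Sc{H}=O\big(\Lambda^{-4}+(\lambda+\Lambda/k)\Sigma\big),\quad\text{plus }O(\lambda^7\Lambda/D)\text{ in Setting A.}
\]
In Setting A this is $O(\Lambda^{-4}+\lambda^7\Lambda/D)$, and $D\ge\lambda^9\Lambda/\eta^2$. In Setting B we have $\Lambda/k=g$, so it is $O(\Lambda^{-4}+r\lambda^7g/K)$. Both are $O(\eta^2/\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:global}
With high probability, $\sum_\ell\ell^2|\langle s,z^\ell_{\rm glob}\rangle|=O(\eta/\sqrt\lambda)$ for all $x$ with $Q(x)\le1$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:tail} to the vector of each codeword of length $H\ge\Lambda$, with $a=(C+2)H$. By Kraft's inequality, the failure probabilities sum to at most $4\exp(-(C+1)\Lambda)$. If none fails, then Cauchy--Schwarz bounds the sum in the lemma by
\[
O\Big(\Sc{\|z^\ell\|_2^2}^{1/2}\big(\Sc{H}+\Lambda^{-9}\,\Sc{|\supp\,z^\ell|}\big)^{1/2}\Big).
\]
Lemmas~\ref{lem:telescope} and~\ref{lem:code} finish the proof.
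\end{proof}

\subsection{The Local Part}

\begin{lemma}\label{lem:local}
If $s$ is good for every window, then $\sum_\ell\ell^2|\langle s,z^\ell_{\rm loc}\rangle|=O(\eta/\sqrt\lambda)$ for all $x$ with $Q(x)\le1$.
\end{lemma}

\begin{proof}
\emph{Setting A.} If $k=1$ there are no local components, so assume $k\ge2$. Then $k^3\le\eta^2\Lambda/\lambda^{11}$. Order the nodes of each local component, and assign each of its hyperedges to the first of these nodes on which it lies.

Consider a node $\nu$ and one of its windows. The restriction of $z^\ell_{\rm loc}$ to the hyperedges of that window assigned to $\nu$ is a test of the first kind in Definition~\ref{def:good}. Its order is less than $k$, and $I$ consists of the nodes of the window that precede $\nu$. So $z^\ell_{\rm loc}$ is a sum of $O(|S^\ell|Dk\lambda^2/\Lambda)$ tests with disjoint supports. By Cauchy--Schwarz,
\[
|\langle s,z^\ell_{\rm loc}\rangle|=O\Big(\|z^\ell\|_2\sqrt{|S^\ell|\,Dk^2\lambda^3/\Lambda}\Big).
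\]
Sum over scales using \eqref{eq:labels} and Lemma~\ref{lem:telescope}. Since $D\Sigma=O(\lambda^6k)$, the square of the total is
\[
O(\lambda\cdot\Sigma Dk^2\lambda^3/\Lambda)=O(\lambda^{10}k^3/\Lambda)=O(\eta^2/\lambda).
\]

\emph{Setting B.} We take each local component apart. Let $Y$ be the set of its remaining nodes, and pick $\nu\in Y$. Let $I_i$ be the ball of radius $i$ about $\nu$ in the neighbor graph induced on $Y$. Since $|Y|<k=g^{t-1}$, there is an $i\le t-2$ with $|I_{i+1}|\le g|I_i|$. Record the vector
\[
z'=\Phi(y^\ell|_Y)-\Phi(y^\ell|_{Y\setminus I_i}),
\]
remove $I_i$ from $Y$, and repeat. By \eqref{eq:local}, the recorded vectors sum to $z^\ell_{\rm loc}$.

The vector $z'$ is supported on the hyperedges on $I_i$, which lie in the window of $\nu$. It is unchanged if we replace $Y$ by $I_{i+1}$ in its definition. So it is a test of the second kind, of order at most $g|I_i|$. The sets removed are disjoint, and hence the orders sum to at most $g|S^\ell|$.

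A hyperedge is in the support of at most $r$ recorded vectors, and a node lies on at most $K$ hyperedges. By \eqref{eq:phibound}, the sum $\Theta(\ell)$ of the squared norms of these vectors satisfies
\[
\Theta(\ell)=O\Big(rK\sum_\nu\min\{|y^\ell_\nu|,\Lambda^2\}^2\Big),\qquad\text{so}\qquad\Sc{\Theta}=O(rK\lambda\Sigma).
\]
By Cauchy--Schwarz, $|\langle s,z^\ell_{\rm loc}\rangle|=O\big(\sqrt{\lambda g|S^\ell|\,\Theta(\ell)}\big)$. The square of the total over all scales is
\[
O(\lambda g\Sigma\cdot rK\lambda\Sigma)=O(r^3\lambda^{14}g/K)=O(\eta^2/\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sections~\ref{sec:centers} and~\ref{sec:signs} construct $E^\circ$ and $s$ within the stated time. For $Q(x)\le1$, Lemmas~\ref{lem:telescope}, \ref{lem:global} and~\ref{lem:local} bound the error by $O(\eta/\sqrt\lambda+\Lambda^{-2})$. This is at most $\eta$ for large $n$.
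\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:small}]
Compute a spectral $(\eps/10)$-sparsifier by \cite{JLS23}. It has $O(n\Lambda^3)$ hyperedges, since $\eps\ge\Lambda^{-1/2}$. Round its weights to the form required in Section~\ref{sec:weights}. This changes the energy by a factor $1\pm1/\Lambda$. Build the table of Lemma~\ref{lem:signs}.

Suppose the current hypergraph has $m$ hyperedges. Apply Lemma~\ref{lem:blocks}, and then Theorem~\ref{thm:class} to each class. By Lemma~\ref{lem:blocks}(c), at most $m/5+O(\lambda^2Kn)$ hyperedges are left unsigned, and the signed ones satisfy
\[
\Big|\sum_es_ew_eN_e(x)^2\Big|\le\eta\sum_j2^jQ_j(x)\le2\eta f_\G(x).
\]
If $m$ exceeds a suitable constant multiple of $\lambda^2Kn$, then at least half of the hyperedges are signed. Negating all signs if necessary, at least $m/4$ have sign $-1$. Delete these, and double the weights of those with sign $+1$. The weights keep their form, and the energy changes by a factor $1\pm2\eta$.

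After $O(\lambda)$ rounds, $O(\lambda^2Kn)$ hyperedges remain. The rounds together change the energy by a factor $1\pm O(\eps/\lambda)$, so for large $n$ the result is a spectral $\eps$-sparsifier. Each round takes time $\Ot(p)$. A union bound over the polynomially many classes and rounds preserves high probability.

In Setting A, $K=O(\lambda^{18}\eps^{-8/3}\Lambda^{2/3})$. In Setting B, $K=O(r^3\lambda^{19}\eps^{-2}\Lambda^{1/t})$. These give the two size bounds. For the last sentence of Theorem~\ref{thm:small}, take $t$ as large as its hypothesis allows.
\end{proof}

{\small
\begin{thebibliography}{DKPRS17}
\bibitem[ADKF70]{ADKF70} V.~Arlazarov, E.~Dinic, M.~Kronrod, and I.~Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11, 1970.
\bibitem[Awe85]{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.
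\bibitem[BL06]{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5), 2006.
\bibitem[BSS14]{BSS14} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Review}, 56(2), 2014.
\bibitem[BST19]{BST19} N.~Bansal, O.~Svensson, and L.~Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. In \emph{FOCS}, 2019.
\bibitem[CKN20]{CKN20} Y.~Chen, S.~Khanna, and A.~Nagda. Near-linear size hypergraph cut sparsifiers. In \emph{FOCS}, 2020.
\bibitem[Cla95]{Cla95} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem[DKPRS17]{DKPRS17} D.~Durfee, R.~Kyng, J.~Peebles, A.~Rao, and S.~Sachdeva. Sampling random spanning trees faster than matrix multiplication. In \emph{STOC}, 2017. arXiv:1611.07451.
\bibitem[FM99]{FM99} A.~Frieze and M.~Molloy. Splitting an expander graph. \emph{J. Algorithms}, 33(1), 1999.
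\bibitem[HRG22]{HRG22} B.~Haeupler, H.~R\"acke, and M.~Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In \emph{STOC}, 2022.
\bibitem[HSS11]{HSS11} B.~Haeupler, B.~Saha, and A.~Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM}, 58(6), 2011.
\bibitem[JLS23]{JLS23} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. In \emph{STOC}, 2023. arXiv:2209.10539.
\bibitem[JRT24]{JRT24} A.~Jambulapati, V.~Reis, and K.~Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In \emph{SODA}, 2024.
\bibitem[KKTY21a]{KKTY21a} M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida. Towards tight bounds for spectral sparsification of hypergraphs. In \emph{STOC}, 2021.
\bibitem[KKTY21b]{KKTY21b} M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida. Spectral hypergraph sparsifiers of nearly linear size. In \emph{FOCS}, 2021.
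\bibitem[Lee23]{Lee23} J.~R. Lee. Spectral hypergraph sparsification via chaining. In \emph{STOC}, 2023.
\bibitem[LR99]{LR99} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46(6), 1999.
\bibitem[LS17]{LS17} Y.~T. Lee and H.~Sun. An SDP-based algorithm for linear-sized spectral sparsification. In \emph{STOC}, 2017.
\bibitem[LZ26]{LZ26} C.~Liu and Y.~Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.
\bibitem[MPVX15]{MPVX15} G.~Miller, R.~Peng, A.~Vladu, and S.~C. Xu. Improved parallel algorithms for spanners and hopsets. In \emph{SPAA}, 2015.
\bibitem[MT10]{MT10} R.~Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 57(2), 2010.
\bibitem[Nov62]{Nov62} A.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
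\bibitem[RR26]{RR26} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
\bibitem[SY19]{SY19} T.~Soma and Y.~Yoshida. Spectral sparsification of hypergraphs. In \emph{SODA}, 2019.
\end{thebibliography}}

\end{document}
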